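# Sharp Minimax Lower Bounds for Transductive Linear Classification with Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive learner receives $m$ labeled points together with the $u$ unlabeled points on which it will be tested. Tolstikhin and Lopez-Paz (2016) proved that this problem is as hard as induction, up to constants, once $m$ is at least of the order of the VC dimension. We study smaller $m$ for halfspaces in $\mathbb R^d$. There, their shattering argument shows that no learner beats a fair coin by more than $O(m/d)$.

We show that this bound can be improved by a factor of $d$, and by no more. For all $m\le d/(20\log_2 d)$ and $m+u\ge 2(d+1)^2$, the minimax expected test error is
$$\frac12-\Theta\Big(\frac{m}{d^2}\Big)$$
in both standard settings of transduction.

The lower bound holds for every $u$ and uses one explicit marginal distribution, which the learner may know. Under this marginal, $d/(20\log_2 d)$ labels of a random halfspace are statistically indistinguishable from noise. As a consequence, unlabeled data can reduce from $d$ to one the number of labels needed to beat a coin. However, they save at most a logarithmic factor once the required advantage exceeds $1/(d\log_2 d)$.

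## 1. Introduction

In *transductive learning* (Vapnik, 1998), the test inputs are available at training time, and only their labels must be predicted. In *inductive learning*, the classifier is fixed before any test input is seen.

Knowing the test inputs looks most useful when labels are scarce. Consider a large archive of documents, each described by many thousands of features, of which only a few hundred are annotated. Suppose that the two classes are linearly separable. We cannot expect a small error, since there are fewer labels than features. We may still hope that the geometry of the archive lets us do noticeably better than guessing.

Tolstikhin and Lopez-Paz (2016) proved the first minimax lower bounds for realizable transduction. For a class of VC dimension $V$, their bounds on the risk have order $V/m$, and all of them assume $m\ge (V-1)/2$. Their hard instances put random labels on a shattered set. The same instances can be used for smaller $m$, where they give a risk of at least $1/2-m/(2V)$. On a shattered set, nothing more is true: each label reveals a $1/V$ fraction of the data.

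This paper determines how far that bound can be improved for halfspaces in $\mathbb R^d$. Until $m$ is within a logarithmic factor of $d$, each label is worth $\Theta(1/d^2)$ in the worst case. The hard instance is a binary linear code of length $\Theta(d^2)$ with two properties:

- Every codeword is the labeling of one fixed point set by a halfspace.
- Nearly $d$ random coordinates of the code almost never determine a further one.

We draw three consequences. First, the bound is tight, since a learner based on Forster's transform attains it. Second, transduction is much easier than induction when a tiny advantage over guessing is required, and almost as hard otherwise. Third, even with unlimited unlabeled data, it can take nearly $d$ labels to notice that perfectly separable data are not noise.

Section 2 defines the problem and discusses earlier work. Section 3 states the lower bounds, Section 4 develops their consequences, and Section 5 lists what remains open. Table 1 collects the results, and the appendices contain the proofs.

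| Setting | Range | Minimax expected risk | Reference |
|---|---|---|---|
| TLSI, TLSII | all $m$, $N$ | $\ge \frac12-\frac{m}{2(d+1)}$ | shattering argument |
| TLSI, TLSII | $m\le m_d$, all $N$ | $\ge \frac12-\frac{25m}{d^2}$ | Theorem 1 |
| TLSI, TLSII | $m\le \frac d{10}$, all $N$ | $\ge \frac12-\max\{\frac{25m}{d^2},2^{-d/(20m)}\}$ | Theorem 2 |
| TLSI | $m\le m_d$, $N\le \frac{d^2}{25}$ | $\ge \frac12-17(\frac m{m_d})^2\frac m{d^2}$ | Theorem 3 |
| TLSI, TLSII | $m\le\frac{d+1}4$, $N\ge2(d+1)^2$ | $\le \frac12-\frac{m}{8(d+1)^2}$ | Theorem 4 |
| Supervised | $m<d$ | $=\frac12$ | Proposition 5 |

**Table 1.** Bounds for halfspaces in $\mathbb R^d$. Here $N=m+u$ and $m_d=d/(20\log_2 d)$. TLSI and TLSII are the two transductive settings of Section 2.

## 2. Formal problem definition and assumptions

Labels lie in $\{-1,+1\}$, logarithms are in base two, and $[n]=\{1,\dots,n\}$. The class $\mathcal H_d$ consists of the halfspaces $x\mapsto\operatorname{sgn}(\langle w,x\rangle+w_0)$ on $\mathbb R^d$, with $\operatorname{sgn}(0)=1$. Its VC dimension is $d+1$.

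A transductive learner receives a training set $\mathcal Z_m$ and the inputs $\mathcal X_u$ of a test set $\mathcal Z_u$, where $m,u\ge1$. It returns a classifier $h_m$, whose test error is
$$\operatorname{err}(h_m,\mathcal Z_u)=\frac1u\sum_{(x,y)\in\mathcal Z_u}\mathbf 1\{h_m(x)\ne y\}.$$
Put $N=m+u$. We use the two settings of Vapnik (1998), named as in Tolstikhin and Lopez-Paz (2016).

- **TLSI.** A fixed population of $N$ labeled points, possibly with repetitions, is put in uniformly random order. The first $m$ points form $\mathcal Z_m$ and the others form $\mathcal Z_u$.
- **TLSII.** All $N$ labeled points are drawn independently from a distribution $P$.

The *minimax expected risks* $\mathcal M^{\rm I}_{N,m}$ and $\mathcal M^{\rm II}_{N,m}$ are the values of $\inf_{h_m}\sup\mathbb E[\operatorname{err}(h_m,\mathcal Z_u)]$ in the two settings. The *minimax probabilities of error* $\mathcal M^{\rm I}_{\epsilon,N,m}$ and $\mathcal M^{\rm II}_{\epsilon,N,m}$ use $\mathbb P\{\operatorname{err}(h_m,\mathcal Z_u)\ge\epsilon\}$ in place of the expectation. We write $\mathcal M^{\rm SL}_m$ for the minimax expected risk of supervised learners, which see only an iid training set. The *advantage* of a learner is $1/2$ minus its expected error.

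An iid sample, conditioned on its multiset of values, is an instance of TLSI. Therefore
$$\mathcal M^{\rm II}_{N,m}\le\mathcal M^{\rm I}_{N,m},\qquad \mathcal M^{\rm II}_{\epsilon,N,m}\le\mathcal M^{\rm I}_{\epsilon,N,m}.\tag{1}$$

**Assumptions.** The suprema run over all populations or distributions labeled by a member of $\mathcal H_d$. There is no margin condition. Learners may be randomized and may return classifiers outside $\mathcal H_d$. Our lower bounds thus also apply to the more restricted learners of Tolstikhin and Lopez-Paz, while our upper bound uses both freedoms. Throughout, $d\ge200$ and
$$m_d:=\frac{d}{20\log d}\ \ge 1.$$

### 2.1 Prior art

For $m\ge V$, the order of the minimax risk is known. The lower bounds of Tolstikhin and Lopez-Paz (2016) are matched in expectation by the one-inclusion rule of Haussler, Littlestone and Warmuth (1994). Yang (2026) gives recent bounds for empirical risk minimization in TLSI. Göpfert et al. (2019) and Asilis et al. (2025) show that knowing the marginal does not change distribution-free rates. The comparison of Asilis et al. loses a factor $e$ in the error, so it does not control the distance of the error from $1/2$.

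Beating a coin is the subject of weak learning. Its sample complexity was studied by Goldman, Kearns and Schapire (1995) and by Helmbold and Warmuth (1995). For small $m$, the VC dimension does not determine the best advantage. It has order $m/V$ for all functions on $V$ points, and it is at most $2^{m-V}$ for parities on $V$ bits. Halfspaces cannot behave like parities, because Forster's (2002) theorem forces correlations between their labels. Sherstov (2008) used that theorem to bound their statistical query dimension by $O(d^2)$. The case $m=1$ of our upper bound is essentially Forster's argument.

The closest earlier examples that we know are Hadamard matrices of order $M$ and sign rank at most $M^{\log_4 3}$ (Alon, Moran and Yehudayoff, 2016, Section 4). They limit the advantage from one label to $O(d^{-1.26})$.

Our construction uses two classical devices. One is to control the sign of a polynomial by making a single monomial dominate, as in Viro's patchworking. Polynomial embeddings of sign patterns go back to Alon, Frankl and Rödl (1985). The other is Kolmogorov's reciprocal estimate for critical branching processes.

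## 3. Main results

By (1), every lower bound for TLSII also holds for TLSI. We therefore begin with TLSII.

### 3.1 Minimax lower bounds for TLSII

**Theorem 1.** *There are a finitely supported distribution $\mu_d$ on $\mathbb R^d$ and a random halfspace $h^\star\in\mathcal H_d$ with the following properties. Let $m\le m_d$, let $u$ be arbitrary, draw the inputs iid from $\mu_d$, and label them by $h^\star$.*

1. *Every learner, even one that knows $\mu_d$ and the law of $h^\star$, has expected test error at least $1/2-25m/d^2$. Hence*
$$\mathcal M^{\rm II}_{N,m}\ge\frac12-\frac{25m}{d^2}.$$
2. *If $m+1\le m_d$, then for every $\gamma\in(0,1/2)$,*
$$\mathcal M^{\rm II}_{1/2-\gamma,N,m}\ge1-\frac1{4\gamma^2}\Big(\frac1u+\frac{50(m+1)}{d^2}\Big).$$
3. *Replacing the training labels by independent fair signs changes the law of $(\mathcal Z_m,\mathcal X_u)$ by at most $25m^2/d^2$ in total variation.*

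**Proof sketch.** Appendix A has the full proof.

*Step 1, a halfspace can read any increasing sequence of coordinates.* Each input encodes a slot $s\in[n]$ and a sign vector $\tau$. For every increasing map $\varphi$ and all signs $\sigma_s$, some halfspace labels the inputs by $\sigma_s\tau_{\varphi(s)}$.

*Step 2, random shifts at every scale.* We group the slots into the leaves of a binary tree, with $k\approx\log n$ slots per leaf. A node of height $j$ holds a random bit, which shifts $\varphi$ by $2^{j-1}$ on all slots below it. A few more bits shift the whole tree. Each slot can then read any of $n$ coordinates, although only $5n/2$ coordinates are used in total. We choose the vectors $\tau$ so that the labels of $n^2$ inputs are parities of the random bits.

*Step 3, counting linear relations.* A test label is a fair sign unless its parity is spanned by the training parities. A Fourier identity expresses the expected number of linear relations through a critical branching process on the tree. Since the tree has at most $k$ levels, all relations together are at most twice as likely as an exact repetition of a training input. ∎

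A direct sum of shallower trees extends the bound to training sets of linear size.

**Theorem 2.** *If $m\le d/10$, then for every $u$,*
$$\mathcal M^{\rm II}_{N,m}\ge\frac12-\max\Big\{\frac{25m}{d^2},\ 2^{-d/(20m)}\Big\}.$$

**Proof.** See Appendix A.5. ∎

Thus $\beta d$ labels give an advantage that is exponentially small in $1/\beta$, apart from a term $O(1/d)$. The shattering argument gives only $O(\beta)$.

### 3.2 Minimax lower bounds for TLSI

A small fixed population need not repeat any input. This makes the problem harder still.

**Theorem 3.** *If $m\le m_d$ and $N\le d^2/25$, then*
$$\mathcal M^{\rm I}_{N,m}\ge\frac12-17\Big(\frac m{m_d}\Big)^2\frac m{d^2}.$$

**Proof.** See Appendix A.6. ∎

## 4. Consequences of main results

### 4.1 Each label is worth $\Theta(1/d^2)$

The next result shows that the first statement of Theorem 1 is optimal up to its constant.

**Theorem 4.** *If $m\le(d+1)/4$ and $N\ge2(d+1)^2$, then*
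$$\mathcal M^{\rm II}_{N,m}\le\mathcal M^{\rm I}_{N,m}\le\frac12-\frac{m}{8(d+1)^2}.$$

**Proof sketch.** Appendix B has the full proof. Forster's transform turns the $N$ inputs into isotropic unit vectors $v_i$. A training point $j$ casts the vote $y_j\langle v_i,v_j\rangle$ on a test point $i$. On average, this vote has correlation $\Omega(1/d^2)$ with the true label. We must add $m$ such votes while keeping the result in $[-1,1]$, and clipping the sum could destroy so weak a signal. Instead, we make each vote the imaginary part of a point in the unit disc, and multiply these points. ∎

Theorems 1 and 4 give the minimax risk $1/2-\Theta(m/d^2)$ in both settings, for $m\le m_d$ and $N\ge2(d+1)^2$. In TLSI, the condition on $N$ has the right order: by Theorem 3, the advantage is $o(m/d^2)$ when $m=o(m_d)$ and $N\le d^2/25$.

### 4.2 Transduction is much easier than induction only for tiny advantages

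For comparison, we record what happens without unlabeled data. The argument is elementary and may be folklore.

**Proposition 5.** *If $N\le d$, then $\mathcal M^{\rm II}_{N,m}=1/2$. If $m<d$, then $\mathcal M^{\rm SL}_m=1/2$.*

**Proof.** See Appendix C.1. ∎

Fix $u\ge2(d+1)^2$ and either transductive setting. Let $m^{\rm T}(\gamma)$ be the least $m$ for which the minimax expected risk is at most $1/2-\gamma$. Define $m^{\rm SL}(\gamma)$ in the same way for supervised learning.

**Corollary 6.** *Let $0<\gamma\le1/4$. Then $d\le m^{\rm SL}(\gamma)\le4(d+1)$, and the following statements hold.*

1. *If $\gamma\le 1/(8(d+1)^2)$, then $m^{\rm T}(\gamma)=1$.*
2. *If $\gamma\le1/(d\log d)$, then $m^{\rm T}(\gamma)=\Theta(\lceil\gamma d^2\rceil)$.*
3. *If $\gamma\ge1/(d\log d)$, then*
$$\frac d{25\log(1/\gamma)}\le m^{\rm T}(\gamma)\le4(d+1).$$

**Proof.** See Appendix C.2. ∎

So the equivalence of transduction and induction does not extend to errors near $1/2$. Unlabeled data can save a factor of $d$ in labels, with no assumption on the marginal. The saving falls to $O(\log d)$ already at $\gamma=1/(d\log d)$. At that value, the shattering bound $m\ge2\gamma(d+1)$ is still vacuous.

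### 4.3 Separable data can look like noise under a known marginal

Detecting that data are learnable can be much cheaper than learning them. Under a Gaussian marginal, $\tilde O(\sqrt d)$ labels suffice to test whether a function is a halfspace (Balcan et al., 2012). Kong and Valiant (2018) obtain similar savings for estimating the best achievable error. In the distribution-free model, where the marginal is not given, testing needs $\tilde\Omega(d)$ samples (Blais, Ferreira Pinto and Harms, 2021; see also Chen et al., 2026).

The third statement of Theorem 1 applies to the coarsest version of this question. Suppose that the marginal is known to be $\mu_d$. We must decide whether the labels come from a halfspace or are independent fair signs, so the best achievable error is either $0$ or $1/2$. With $m\le m_d$ labels, the two worst-case error probabilities of any test sum to at least
$$1-\frac{25m^2}{d^2}\ge1-\frac1{16\log^2d}.$$

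## 5. Conclusion

For halfspaces with few labels, a shattered set is far from the hardest instance. The optimal worst-case advantage has order $m/d^2$ for all $m\le d/(20\log d)$, given $\Omega(d^2)$ unlabeled points. The minimax learning curve therefore falls abruptly. The risk is $1/2-O(1/(d\log d))$ at the end of this range, and it is at most $1/4$ with $4(d+1)$ labels.

Two questions remain. First, does the order $m/d^2$ persist up to $m=cd$ for some constant $c>0$? Theorems 2 and 4 do not match in that window. Second, does TLSII also need $\Omega(d^2)$ unlabeled points to attain this order? There, our results place the threshold between $d$ and $2(d+1)^2$.

## Appendix A. Proofs of lower bounds

### A.1 Reading an increasing sequence of coordinates

**Lemma 7.** *For $s\in[n]$ and $\tau\in\{\pm1\}^W$, let $x(s,\tau)=(\tau_i9^{si})_{i=1}^W$. For every strictly increasing $\varphi:[n]\to[W]$ and every $\sigma\in\{\pm1\}^n$, there is $w\in\mathbb R^W$ such that*
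$$\sigma_s\tau_{\varphi(s)}\langle w,x(s,\tau)\rangle>0\quad\text{for all }s\text{ and }\tau.$$

**Proof.** Define $\beta_1=0$ and $\beta_{t+1}=\beta_t+(t+\frac12)(\varphi(t+1)-\varphi(t))$. Set $w_{\varphi(t)}=\sigma_t9^{-\beta_t}$, and set the other coordinates of $w$ to zero. For fixed $s$,
$$\langle w,x(s,\tau)\rangle=\sum_{t=1}^n\sigma_t\tau_{\varphi(t)}9^{e_t},\qquad e_t=s\varphi(t)-\beta_t.$$
The increment
$$e_{t+1}-e_t=\big(s-t-\tfrac12\big)\big(\varphi(t+1)-\varphi(t)\big)$$
is at least $1/2$ for $t<s$ and at most $-1/2$ for $t\ge s$. Hence $e_t\le e_s-|t-s|/2$, and
$$\sum_{t\ne s}9^{e_t-e_s}<2\sum_{j\ge1}3^{-j}=1.$$
The term $t=s$ therefore determines the sign. ∎

### A.2 A linear code made of halfspaces

Let $k=2^r$ with $r\ge0$ an integer, let $0\le L\le k$ be an integer, and put $n=k2^L$. Take a complete binary tree with leaves $0,\dots,2^L-1$, numbered from left to right. Its internal nodes have heights $1,\dots,L$. Leaf $\ell$ owns the $k$ *slots* $\ell k+1,\dots,\ell k+k$. We write $\ell(s)$ for the owner of slot $s$.

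The *secret* $\omega$ is a vector over $\mathbb F_2$ with three kinds of coordinates:

- a bit $\xi_s$ for each slot $s\in[n]$;
- a bit $b_v$ for each internal node $v$;
- global bits $g_1,\dots,g_r$.

Let $v_j(\ell)$ be the ancestor of leaf $\ell$ at height $j$, and put
$$\pi_\ell(\omega)=\big(b_{v_1(\ell)},\dots,b_{v_L(\ell)},g_1,\dots,g_r\big)\in\mathbb F_2^{L+r}.$$
We identify $\mathbb F_2^{L+r}$ with $\{0,\dots,n-1\}$ by binary expansion, with the first coordinate least significant. For $s\in[n]$ and $a\in\mathbb F_2^{L+r}$, define
$$f_{s,a}(\omega)=\xi_s+\langle a,\pi_{\ell(s)}(\omega)\rangle\in\mathbb F_2.$$
These are $n^2$ distinct nonzero linear forms in $\omega$.

**Lemma 8.** *Let $W=\lfloor5n/2\rfloor$. There are $n^2$ distinct points $x_{s,a}\in\mathbb R^W$ such that, for every $\omega$, some $w\in\mathbb R^W$ satisfies*
$$(-1)^{f_{s,a}(\omega)}\langle w,x_{s,a}\rangle>0\quad\text{for all }s\text{ and }a.$$

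**Proof.** For $\ell\ge1$, let $j(\ell)$ be the height of the lowest common ancestor of leaves $\ell-1$ and $\ell$. Put $G_0=0$ and $G_\ell=G_{\ell-1}+2^{j(\ell)-1}$. Every internal node is the lowest common ancestor of exactly one consecutive pair of leaves. Thus
$$G_\ell\le\sum_{j=1}^L2^{L-j}2^{j-1}=L2^{L-1}\le n/2.$$

Given $\omega$, define the integers
$$\varphi(s)=s+G_{\ell(s)}+\pi_{\ell(s)}(\omega).$$
They lie in $[W]$ and increase within each leaf. The integers $\pi_{\ell-1}$ and $\pi_\ell$ agree outside their $j(\ell)-1$ least significant bits. They therefore differ by less than $2^{j(\ell)-1}=G_\ell-G_{\ell-1}$. So $\varphi$ is strictly increasing on $[n]$.

Define $\tau^{s,a}\in\{\pm1\}^W$ by
$$\tau^{s,a}_{\,s+G_{\ell(s)}+t}=(-1)^{\langle a,t\rangle},\qquad t\in\{0,\dots,n-1\},$$
with all other entries equal to $1$. Put $x_{s,a}=x(s,\tau^{s,a})$. These points do not depend on $\omega$. With $\sigma_s=(-1)^{\xi_s}$, we have
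$$\sigma_s\tau^{s,a}_{\varphi(s)}=(-1)^{f_{s,a}(\omega)},$$
and Lemma 7 supplies $w$. The points are distinct because distinct forms disagree on some $\omega$. ∎

If $5Bn/2\le d$, we can place $B$ copies of these points in disjoint blocks of coordinates of $\mathbb R^d$. Each copy has its own secret, and $\omega$ now denotes the concatenation of the secrets. Concatenating the vectors $w$ shows that, for every $\omega$, one halfspace labels all $Bn^2$ points.

The *instance $(k,n,B)$* consists of the uniform distribution on these points and a uniformly random $\omega$. We identify each point with its linear form.

### A.3 Counting linear relations

**Lemma 9.** *Let $B=1$ and $\lambda=n/k$. Let $q_j$ be the probability that $j$ independent uniformly chosen forms $f_{s,a}$ sum to zero. Then $q_j=0$ for odd $j$, and*
$$\sum_{j\ge2}q_j\frac{\lambda^j}{j!}\le\frac1{k^2}.$$

**Proof.** Consider the secret whose slot bits are all $1$ and whose other bits are all $0$. Every form equals $1$ at this secret. Hence $q_j=0$ for odd $j$.

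Averaging over $a$ gives
$$\rho(\omega):=\frac1{n^2}\sum_{s,a}(-1)^{f_{s,a}(\omega)}=\frac1n\sum_{s=1}^n(-1)^{\xi_s}\mathbf 1\{\pi_{\ell(s)}(\omega)=0\}.$$
Every linear form $f$ satisfies $\mathbb E_\omega(-1)^{f(\omega)}=\mathbf 1\{f=0\}$. Therefore $q_j=\mathbb E\rho^j$, and the sum in the lemma equals $\mathbb Ee^{\lambda\rho}-1$.

Let $Z$ be the number of leaves with $\pi_\ell(\omega)=0$. Averaging over the slot bits, and using $\cosh t\le e^{t^2/2}$, we obtain
$$\mathbb Ee^{\lambda\rho}=\mathbb E\big[\cosh(1/k)^{kZ}\big]\le\mathbb Ee^{Z/(2k)}.$$
The global bits all vanish with probability $1/k$, and otherwise $Z=0$. When they vanish, $Z$ has the law of $Z_L$, defined as follows. We have $Z_0=1$. For $j\ge1$, the variable $Z_j$ is zero with probability $1/2$, and otherwise it is the sum of two independent copies of $Z_{j-1}$.

Put $\varepsilon_j=\mathbb Ee^{Z_j/(2k)}-1>0$. Then $\mathbb Ee^{\lambda\rho}-1\le\varepsilon_L/k$, and
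$$\varepsilon_j=\varepsilon_{j-1}+\frac{\varepsilon_{j-1}^2}2,\qquad\text{so}\qquad\frac1{\varepsilon_j}=\frac1{\varepsilon_{j-1}}-\frac1{2+\varepsilon_{j-1}}\ge\frac1{\varepsilon_{j-1}}-\frac12.$$
Since $1/(e^t-1)\ge1/t-1/2$ for $t>0$, we have $1/\varepsilon_0\ge2k-1/2$. Using $L\le k$,
$$\frac1{\varepsilon_L}\ge2k-\frac{L+1}2\ge k.$$
Thus $\varepsilon_L/k\le1/k^2$. ∎

**Lemma 10.** *Draw $f_0,\dots,f_m$ independently from the instance $(k,n,B)$, and suppose that $\theta:=mk/(Bn)\le1/2$. Then*
$$p_m:=\mathbb P\{f_0\in\operatorname{span}(f_1,\dots,f_m)\}\le\frac{2m}{Bn^2}.$$
*If $B=1$, then also*
$$\mathbb P\{f_0\in\operatorname{span}(f_1,\dots,f_m),\ f_0\notin\{f_1,\dots,f_m\}\}\le\frac{4m^3k^2}{n^4}.$$

**Proof.** Different copies use disjoint variables, and $f_0\ne0$. So if $f_0$ lies in the span, it is the sum of $j-1\ge1$ of the other forms, all from its own copy. For a fixed set of $j-1$ indices, this event has probability $B^{-(j-1)}q_j$. With $\lambda=n/k$, the union bound gives
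$$p_m\le\sum_{j\ge2}\binom m{j-1}\frac{q_j}{B^{j-1}}\le\frac1\lambda\sum_{j\ge2}j\theta^{j-1}\,q_j\frac{\lambda^j}{j!}.$$
The sequence $j\theta^{j-1}$ is nonincreasing for $j\ge2$. Lemma 9 therefore gives
$$p_m\le\frac{2\theta}{\lambda k^2}=\frac{2m}{Bn^2}.$$

For the second event, the term $j=2$ is absent, and $q_3=0$. The same calculation starts at $j=4$ and gives $4\theta^3/(\lambda k^2)=4m^3k^2/n^4$. ∎

### A.4 Proof of Theorem 1

Let $n$ be the power of two in $(d/5,2d/5]$, and let $k$ be the power of two in $(\log d,2\log d]$. Since $m_d\ge1$, we have $k\le d/10<n$. Also $L=\log(n/k)<k$. So the instance $(k,n,1)$ is well defined and fits in $\mathbb R^d$. It defines $\mu_d$ and $h^\star$.

Since $n/(2k)\ge m_d$, Lemma 10 gives
$$p_j\le\frac{2j}{n^2}\le\frac{50j}{d^2}\qquad\text{for }0\le j\le m_d.\tag{2}$$

Condition on all inputs, on the training labels, and on the learner's random choices. The classifier $h_m$ is then fixed. The secret is uniform on the affine subspace determined by the training labels. Consequently,
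$$(-1)^{f(\omega)}\text{ is a fair sign for every form }f\text{ outside the span of the training forms.}\tag{3}$$

*Statement 1.* By (3), each test point is misclassified with probability at least $(1-p_m)/2$. Now apply (2). The supremum over targets is at least the average over $\omega$, which gives the minimax bound.

*Statement 2.* Write the test points as $(X_i,Y_i)$, with forms $f'_i$, for $i\in[u]$. Let
$$C=1-2\operatorname{err}(h_m,\mathcal Z_u)=\frac1u\sum_{i=1}^uh_m(X_i)Y_i.$$
For $i\ne j$, property (3) shows that $Y_iY_j$ has conditional mean zero unless $f'_i+f'_j$ is spanned by the training forms. In that case, $f'_j$ is spanned by the training forms together with $f'_i$. The latter event has probability $p_{m+1}$. Thus $\mathbb EC^2\le1/u+p_{m+1}$, and
$$\mathbb P\{\operatorname{err}(h_m,\mathcal Z_u)<1/2-\gamma\}=\mathbb P\{C>2\gamma\}\le\frac{1/u+p_{m+1}}{4\gamma^2}.$$
Apply (2), and again bound the supremum by the average.

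*Statement 3.* Condition on the inputs. If the training forms are linearly independent, their labels are independent fair signs. The forms are dependent with probability at most $\sum_{j<m}p_j\le25m^2/d^2$. ∎

### A.5 Proof of Theorem 2

Let $k\ge1$ be the power of two in $(d/(20m),d/(10m)]$. By (3), any instance that fits in $\mathbb R^d$ forces an expected error of at least $(1-p_m)/2$. We distinguish two cases.

Suppose that $k2^k\le2d/5$. Take $L=k$, $n=k2^k$ and $B=\lfloor2d/(5n)\rfloor\ge d/(5n)$. The instance fits in $\mathbb R^d$, and $\theta=mk/(Bn)\le1/2$. Lemma 10 gives
$$p_m\le\frac{2\theta}{kn}\le2^{-k}\le2^{-d/(20m)}.$$

Suppose instead that $k2^k>2d/5$. Let $n$ be the power of two in $(d/5,2d/5]$, and let $B=1$. Then $k\le d/10<n<k2^k$, so $L=\log(n/k)$ lies between $0$ and $k$. Again $\theta=mk/n\le1/2$, and Lemma 10 gives $p_m\le50m/d^2$. ∎

### A.6 Proof of Theorem 3

Use the instance of Appendix A.4. Since $N\le d^2/25<n^2$, we may choose a uniformly random set of $N$ distinct points from it. Label them by an independent uniform $\omega$. The minimax risk is at least the best average risk over these populations.

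The training inputs and any one test input form a uniformly random tuple of $m+1$ distinct points. This is the law of an iid tuple conditioned on having no repetition. Since $m\le n/2$, the conditioning event has probability at least
$$1-\frac{m(m+1)}{2n^2}\ge\frac34.$$
By (3) and the second part of Lemma 10, the average advantage of any learner is at most
$$\frac12\cdot\frac43\cdot\frac{4m^3k^2}{n^4}\le\frac{20000}{3}\cdot\frac{m^3\log^2d}{d^4}\le17\Big(\frac m{m_d}\Big)^2\frac m{d^2}.\qquad∎$$

## Appendix B. Proof of the upper bound

We prove Theorem 4. By (1), it suffices to treat TLSI. Put $D=d+1$. We use the following result.

**Theorem 11** (Forster, 2002). *Let $N\ge D$, and suppose that every $D$ of the vectors $z_1,\dots,z_N\in\mathbb R^D$ are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $v_i=Az_i/\|Az_i\|$ satisfy $\sum_iv_iv_i^\top=(N/D)I$.*

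### B.1 Using the unlabeled data

The learner sorts all $N$ inputs lexicographically, breaking ties uniformly at random. Equal inputs have equal labels, so the sorted list $(x_i,y_i)_{i=1}^N$ does not depend on the split. The positions of the training points form a uniformly random $m$-subset $S\subseteq[N]$.

The class $\mathcal H_d$ induces finitely many labelings of this list. After a small increase of the intercept, each is realized strictly by a linear functional on the vectors $(x_i,1)$. A sufficiently small perturbation of these $N$ vectors preserves all the labelings and makes every $D$ of the vectors linearly independent. Theorem 11 then gives unit vectors $v_1,\dots,v_N$ with
$$\sum_{i=1}^Nv_iv_i^\top=\frac NDI.\tag{4}$$
Moreover, every realizable labeling $y$ admits a unit vector $w$ with $y_i\langle w,v_i\rangle>0$ for all $i$.

We fix one such family of vectors for each possible set of realizable labelings. This choice is measurable and uses neither $S$ nor the labels. Write $K_{ij}=\langle v_i,v_j\rangle$.

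### B.2 The learner

For each test position $i$, the learner generates indices $J_1,\dots,J_m\in S$. It draws $m$ independent uniform elements of $[N-1]$, and maps their distinct values into $S$ by a uniformly random injection. Conditionally on $i\notin S$, the set $S$ is a uniform $m$-subset of $[N]\setminus\{i\}$. Under this conditioning, $J_1,\dots,J_m$ are therefore independent and uniform on $[N]\setminus\{i\}$.

Let $\mathrm i=\sqrt{-1}$ and
$$\zeta_{ij}=1-K_{ij}^2+\mathrm i\,K_{ij}y_j.$$
Then $|\zeta_{ij}|^2=1-K_{ij}^2+K_{ij}^4\le1$. The learner predicts a random sign $\hat y_i$ whose conditional mean is
$$\operatorname{Im}\prod_{t=1}^m\zeta_{iJ_t}\in[-1,1].$$
If an input occupies several test positions, the classifier uses the prediction from one of them, chosen uniformly. This leaves the expected error unchanged.

### B.3 Bounding the risk

By (4), $\sum_{j\ne i}K_{ij}^2=N/D-1$ for every $i$. The average of $\zeta_{ij}$ over $j\ne i$ is thus $c+\mathrm i\kappa_i$, where
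$$c=1-\frac{N/D-1}{N-1}\ge1-\frac1D,\qquad\kappa_i=\frac{\langle v_i,z\rangle-y_i}{N-1},\qquad z=\sum_{j=1}^Ny_jv_j.$$
Each position is a test position with probability $u/N$. Hence
$$1-2\,\mathbb E[\operatorname{err}(h_m,\mathcal Z_u)]=\frac1N\sum_{i=1}^Ny_i\operatorname{Im}(c+\mathrm i\kappa_i)^m.\tag{5}$$

We first bound the linear term. For the unit vector $w$ that realizes $y$,
$$\|z\|\ge\langle w,z\rangle=\sum_j|\langle w,v_j\rangle|\ge\sum_j\langle w,v_j\rangle^2=\frac ND.$$
Since $N\ge2D^2$, this gives $\|z\|^2\ge2N$. Consequently,
$$Q:=\frac1N\sum_iy_i\kappa_i=\frac{\|z\|^2-N}{N(N-1)}\ge\frac{\|z\|^2}{2N(N-1)}\ge\frac1{2D^2}.\tag{6}$$

Next we bound the quadratic term. By (4) and $\|z\|^2\ge N$,
$$\sum_i(\langle v_i,z\rangle-y_i)^2=\frac ND\|z\|^2-2\|z\|^2+N\le\frac{N-1}D\|z\|^2.$$
Together with (6), this yields
$$\frac1N\sum_i\kappa_i^2\le\frac{\|z\|^2}{DN(N-1)}\le\frac{2Q}D.\tag{7}$$

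The segment from $c$ to $c+\mathrm i\kappa_i$ lies in the unit disc. Taylor's theorem therefore gives
$$\big|\operatorname{Im}(c+\mathrm i\kappa_i)^m-mc^{m-1}\kappa_i\big|\le\frac{m(m-1)}2\kappa_i^2.$$
By (6), (7) and $m\le D/4$, the right side of (5) is at least
$$mQ\Big(c^{m-1}-\frac{m-1}D\Big)\ge mQ\Big(1-\frac{2(m-1)}D\Big)\ge\frac{mQ}2\ge\frac m{4D^2}.$$
The expected error is thus at most $1/2-m/(8D^2)$. ∎

## Appendix C. Proofs from Section 4.2

### C.1 Proof of Proposition 5

Random guessing has risk $1/2$, so only the lower bounds need proof.

For $t\in\mathbb R^d$, define a distribution $P_t$ as follows. Draw a standard Gaussian vector $U\in\mathbb R^{d-1}$ and an independent fair sign $Y$. Output the input
$$X=\big(U,\ \langle t,(U,1)\rangle+Y\big)$$
with label $Y$. The label is an affine function of $X$, so $P_t$ is realizable. Draw $t\sim\mathcal N(0,\Lambda^2I)$.

Take $N\le d$ samples, and let $\Gamma$ be the matrix with rows $(U_i,1)$. It has rank $N$ almost surely. Given $\Gamma$ and the label vector $y$, the vector of last coordinates has law $\mathcal N(y,\Lambda^2\Gamma\Gamma^\top)$. Its total variation distance from $\mathcal N(0,\Lambda^2\Gamma\Gamma^\top)$ tends to zero as $\Lambda\to\infty$.

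By dominated convergence, the law of the sample is within $o(1)$ of a law whose labels are independent fair signs, independent of the inputs. Under that law, every learner has expected error $1/2$. This proves $\mathcal M^{\rm II}_{N,m}=1/2$. The second claim follows from $\mathcal M^{\rm SL}_m\ge\mathcal M^{\rm II}_{m+1,m}$. ∎

### C.2 Proof of Corollary 6

For a class of VC dimension $V$, the one-inclusion rule makes at most $V$ leave-one-out mistakes on any realizable sample (Haussler, Littlestone and Warmuth, 1994). In all three settings, a test point is exchangeable with the training points. The rule therefore has risk at most $(d+1)/(m+1)$. This gives both upper bounds of $4(d+1)$. Proposition 5 gives $m^{\rm SL}(\gamma)\ge d$.

*Statement 1.* Apply Theorem 4 with $m=1$.

*Statement 2.* Let $m=m^{\rm T}(\gamma)$. If $m\le m_d$, Theorem 1 gives $m\ge\gamma d^2/25$. Otherwise, $m>m_d\ge\gamma d^2/20$. Since also $m\ge1$, the lower bound follows.

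For the upper bound, let $m'=\lceil8\gamma(d+1)^2\rceil$. If $m'\le(d+1)/4$, Theorem 4 gives $m\le m'$. Otherwise, $m\le4(d+1)<16m'$.

*Statement 3.* Again let $m=m^{\rm T}(\gamma)$. The lower bound is immediate if $m>d/10$. Otherwise, Theorem 2 gives
$$m\ge\min\Big\{\frac{\gamma d^2}{25},\ \frac d{20\log(1/\gamma)}\Big\}.$$
The function $\gamma\log(1/\gamma)$ increases on $(0,1/4]$, and it is at least $1/d$ at $\gamma=1/(d\log d)$. Both terms in the minimum are therefore at least $d/(25\log(1/\gamma))$. ∎
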